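# Reinforcement Learning for Personalized Policies from Few Episodes per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized reinforcement learning (RL) seeks a good policy for each of $N$ users, none of whom supplies enough data to learn alone. For bandits whose users fall into $K$ unknown types, the sample complexity is known to be additive in the numbers of users and actions. We determine whether this extends to Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. In general it does not. Even with two types and common transitions, a learner limited to $n\ll S$ episodes per user needs $\Omega(SA(S/n)^{1/3})$ episodes in total to reach constant accuracy. Under common transitions, however, additivity holds up to a term of lower order in $1/\varepsilon$. We give an algorithm whose policies are $\varepsilon$-optimal on average over the users and which runs $\widetilde O(K^{12}H^3(1+SA/N)/\varepsilon^2+H^4S^2A/(N\varepsilon))$ episodes per user. The second term disappears for contextual bandits and for MDPs with known transitions. No separation, incoherence or balance condition is needed.

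## 1 Introduction

A mobile health program, a tutoring system or a recommender serves many users, and the best way to act differs among them. Learning an $\varepsilon$-optimal policy in one MDP takes on the order of $SA/\varepsilon^2$ episodes, far more than one person will supply. A standard remedy is to assume that the users belong to a few types and to pool data within each type. The types are rarely observed, so it is important to know what their concealment costs.

For bandits the answer is known. Early methods relied on separation between the types (Gentile et al., 2014). Lee et al. (2023) removed this condition and showed that $\widetilde O(K(N+A)/\varepsilon^2)$ samples from randomly arriving users suffice. Lu and Zhang (2026) treat the optimal regret in the same model. For MDPs, the existing guarantees need more assumptions. Brunskill and Li (2013) and Guo and Brunskill (2015) assume separated types and explore the state-action space within individual users before clustering them. Kausik et al. (2023) cluster offline trajectories under separation and mixing conditions. The closest work is Agarwal et al. (2022), in which users have common transitions and a low-rank reward matrix. Their tabular method requires incoherence and begins with reward-free exploration, which costs on the order of $S^2A/\varepsilon^2$ episodes.

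These results leave open whether the bandit guarantee extends to MDPs. With no condition on the types, can $\varepsilon$-optimal personalized policies be learned from

$$
n=\operatorname{poly}(K,H)\cdot\widetilde O\!\left(\frac{1+SA/N}{\varepsilon^2}\right)\tag{1}
$$

episodes per user? When $N\ge SA$, this bound does not grow with the size of the MDP, apart from logarithms.

The difficulty is that such a user almost never visits the same state twice. A bandit learner can pull one arm repeatedly to see whether users disagree about it, and this test is now unavailable. The disagreement may be spread over many states, with an unknown action and an unknown sign at each. Locating it seems to require the types, while finding the types seems to require its location.

We first show that (1) holds to leading order in $1/\varepsilon$ when the transitions are common, and that it holds exactly when they are also known. Our algorithm finds a statistic that is very weakly correlated with a user's type. It uses this statistic to locate more state-action pairs on which the types disagree, and then plans a policy that visits those pairs together. This produces a stronger statistic. After logarithmically many stages, the statistic is strong enough to split the users without cutting any type.

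We then show that (1) is false in general, even with two types and common but unknown transitions. With $N=SA$ users, constant accuracy requires $\Omega(S^{1/4})$ episodes per user. The hard instances prevent the learner from concentrating its visits, which is the operation our algorithm relies on.

Several ingredients come from earlier work. Splitting users at a gap in their estimated means follows Lee et al. (2023). Correlating two independent samples from one user is standard for mixtures (Kong et al., 2020; Kausik et al., 2023), as is exhaustive search over sparse directions (Amini and Wainwright, 2009). We also use the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011). To our knowledge, the amplification procedure and the lower bound are new.

Section 2 sets up the problem. Section 3 describes the algorithm, and Section 4 states the upper and lower bounds. Section 5 discusses limitations. The proofs are in the Supplementary Material.

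## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For accuracy $\varepsilon\in(0,1]$ and failure probability $\delta\in(0,1/2)$, let

$$
\Lambda=\lceil C\log(KHSAN/(\varepsilon\delta))\rceil
$$

with $C$ sufficiently large. The notation $\widetilde O$ hides powers of $\Lambda$.

### 2.2 Frameworks

An episode has $H$ steps and starts from a fixed state. Each step has at most $S$ states and $A$ actions. We call $x=(h,s,a)$ a *pair* and write $\mathcal X_h$ for the set of pairs at step $h$.

**Assumption 1.** All users have the same transition kernel $P$. User $i\in[N]$ has a fixed, unobserved type $k(i)\in[K]$. A visit to $x$ by this user yields an independently drawn reward in $[0,1]$ with mean $R_{k(i)}(x)$.

By randomized rounding, we may assume that rewards lie in $\{0,1\}$. Let $d^\pi(x)$ be the probability that policy $\pi$ visits $x$, and let $V_k(\pi)=\sum_xd^\pi(x)R_k(x)$. Maxima over $\pi$ range over deterministic Markov policies. The learner may output mixtures of such policies.

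Before each episode, the learner adaptively chooses a user and a policy. Its *load* is the largest number of episodes that it runs with any one user. It outputs policies $\hat\pi_1,\dots,\hat\pi_N$ and incurs

$$
\operatorname{Loss}=\frac1N\sum_{i=1}^N\Big\{\max_\pi V_{k(i)}(\pi)-V_{k(i)}(\hat\pi_i)\Big\}.
$$

Let $E\le HS^2A$ be the number of transitions $(x,s')$ for which $x$ is reachable and $P(s'\mid x)>0$. We plan in a model that underestimates all visitation probabilities. Multiplicative models of this kind also appear in Qiao et al. (2022).

**Lemma 1.** Let $\varepsilon'=\varepsilon/(16H)$. With probability at least $1-\delta/3$, one can use $\widetilde O(H^3E/\varepsilon)$ episodes to compute nonnegative functions $\underline d^\pi\le d^\pi$ such that

$$
\sum_{x\in\mathcal X_h}\big(d^\pi(x)-8\underline d^\pi(x)\big)_+\le\varepsilon'\qquad\text{for all }\pi,h.\tag{2}
$$

If $P$ is known, we take $\underline d^\pi=d^\pi$ at no cost. A set $X\subseteq\mathcal X_h$ is *$\tau$-reachable* if a single policy has $\underline d^\pi(x)\ge2\tau$ for every $x\in X$. The learner can check this property, and subsets inherit it.

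## 3 Methods

The algorithm maintains a partition of the users into *groups*, each a union of types. Fix a group $\mathcal G$. Let $p_k$ be the fraction of $\mathcal G$ having type $k$, and let $k_0$ be its most frequent type. Define

$$
\operatorname{dis}(\mathcal G)=\max_{k,h,\pi}\ p_k\sum_{x\in\mathcal X_h}\underline d^\pi(x)\,|R_k(x)-R_{k_0}(x)|.
$$

When this quantity is small, one policy serves the whole group. The main task is to split $\mathcal G$ whenever $\operatorname{dis}(\mathcal G)$ exceeds a given tolerance $\alpha$.

### 3.1 Scales and Probes

The procedure tries every possible order of magnitude for the disagreement. A *scale* consists of a step $h$ and integer powers of two $\tau,\Delta,q\le1$ and $m,t,u\ge1$ such that

$$
tu\le m\le\min(SA,1/\tau),\qquad q\Delta\tau tu\ge\alpha/\Lambda^3.\tag{3}
$$

It represents a type of frequency about $q$ whose rewards differ from those of $k_0$ by about $\Delta$ on a $\tau$-reachable set of $m$ pairs. There are at most $H\Lambda^6$ scales. For each one, with $c_0$ a small absolute constant, set

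$$
\begin{gathered}
\bar r=K\Lambda,\qquad \gamma=\frac1{16K\Lambda},\qquad W=\frac{32K}{\gamma},\qquad n_0=\frac1{\tau tu\Delta^2},\qquad \omega=n_0t\tau=\frac1{u\Delta^2},\\
\eta=c_0\sqrt{q/u},\qquad \lambda_0=\eta^2/5,\qquad \kappa=c_0^2\Delta\sqrt{q/W},\qquad \zeta^2=\frac{\gamma u\eta^2}{16KW\bar r}.
\end{gathered}
$$

A *probe* is an experiment with one user that returns a number $Z$ whose variance is at most one for each type. Its *signature* is the centered mean

$$
z(k)=\mathbb E[Z\mid k]-\sum_lp_l\,\mathbb E[Z\mid l].
$$

Signatures lie in a space of dimension at most $K$ with inner product $\langle z,z'\rangle=\sum_kp_kz(k)z'(k)$. We write them in orthonormal coordinates.

Inner products of signatures can be estimated without knowing the types. Draw independent uniform users $i,i'\in\mathcal G$, and run probes $Z$ and $Y$ independently on each. If the signatures are $z$ and $v$, then

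$$
\mathbb E\big[\tfrac12(Z_i-Z_{i'})(Y_i-Y_{i'})\big]=\langle z,v\rangle.\tag{4}
$$

To *screen* a probe, estimate its mean for every user in $\mathcal G$ to within $\zeta/(4K)$, using the median of means. Sort the estimates. If two consecutive estimates differ by more than $\zeta/(2K)$, split the group there.

### 3.2 Building Probes

A *sampler* for a $\tau$-reachable set $X$ runs a policy that witnesses reachability. It retains a visit to $x\in X$ with probability $\min\{1,\tau/\hat d(x)\}$. Here $\hat d(x)$ is the visitation frequency in a one-time calibration run of $\lceil C\Lambda/(\tau\kappa^2)\rceil$ episodes. A *session* runs the sampler with one user for a $\operatorname{Poisson}(n_0)$ number of episodes.

Greedily remove disjoint $\tau$-reachable sets of size $\lceil m/2\rceil$ from $\mathcal X_h$ until none remains. Call these sets *blocks*, let $J$ be their number, and fix a sampler for each.

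An *atom* $w=(F,\phi,\theta)$ consists of a set $F$ of $t$ pairs in one block, a map $\phi:F\to\{0,1\}$, and an integer $1\le\theta\le\omega+1$. Let $C_w$ count the retained visits to pairs $x\in F$ in a session at which the reward equals $\phi(x)$. The atom defines the probe

$$
Y_w=\frac{\mathbf 1\{C_w\ge\theta\}}{\sqrt{\min(1,2\omega)}}.
$$

Let $v_w$ be its signature under the sampler of its block. One session evaluates all the atoms of a block.

A *bundle* $\mathbf b$ of size $\ell$ consists of signs $s_1,\dots,s_\ell$ and atoms $w_1,\dots,w_\ell$ from distinct blocks, whose sets $F$ have a $\tau$-reachable union. Its probe is $\ell^{-1/2}\sum_js_jY_{w_j}$, evaluated in a single session of a sampler for that union. Its signature will be close to

$$
v_{\mathbf b}=\ell^{-1/2}\sum_js_jv_{w_j}.
$$

A bundle can therefore carry $\sqrt\ell$ times the signal of an atom at the same cost.

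### 3.3 Amplification and Policy Learning

At each scale the algorithm stores a list of probes, with signatures $z_1,\dots,z_r$. Write

$$
\mathbf Z=[z_1\cdots z_r],\qquad G=\mathbf Z^\top\mathbf Z,\qquad \Sigma=\mathbf Z\mathbf Z^\top.
$$

A *survey* with parameters $(\lambda,\ell)$ selects each block independently with probability $\min\{1,8\Lambda\ell/(\gamma u)\}$. It runs $M=\lceil C\bar r^2\ell t\Lambda/\lambda^2\rceil$ independent trials for each selected block. A trial draws two independent uniform users. With each user, it runs every stored probe twice and two sessions of the block.

Apply the median of means to (4). For each atom $w$ in a selected block, this gives a symmetric estimate $\hat G_w$ of the Gram matrix of $(v_w,z_1,\dots,z_r)$. The first selected block also gives a symmetric estimate $\hat G$ of $G$.

For each bundle $\mathbf b$ of size $\ell$ from the selected blocks, we estimate $\mathbf Z^\top v_{\mathbf b}$ as follows. For each trial index, add the statistics (4) of the bundle's atoms with weights $s_j/\sqrt\ell$. Then take the median of means over the $M$ indices in each coordinate. Call the result $\hat g_{\mathbf b}$.

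The algorithm uses two tests:

$$
\inf_{y\in\mathbb R^r}\ \binom1y^{\!\top}(\hat G_w+\lambda_0I)\binom1y\ge3\lambda_0,\tag{5}
$$

$$
\big\|(\hat G+\lambda I)^{-1}\hat g_{\mathbf b}\big\|\ge3.\tag{6}
$$

**Algorithm 1: Split$(\mathcal G,\alpha)$.** For each scale with $J\ge u$, start with an empty list and perform the following steps. Stop as soon as a screening splits the group. Abandon the scale if the list reaches length $\bar r$.

1. **Seeding.** Run a survey with parameters $(\lambda_0,1)$. If some surveyed atom satisfies (5), screen and store its probe, and repeat this step.
2. **Growth.** For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, as long as $\ell=\lceil W\lambda/\eta^2\rceil\le\gamma u$, run a survey with parameters $(\lambda,\ell)$. If some surveyed bundle satisfies (6), screen and store its probe, and repeat with the same $\lambda$. Otherwise move to the next $\lambda$.

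**Algorithm 2: Personalized policy learning.** For a group $\mathcal G$, put $\alpha_{\mathcal G}=\varepsilon N/(64KH|\mathcal G|)$.

1. Compute $\underline d$ by Lemma 1, assigning the episodes to users in rotation.
2. Start with the single group $[N]$. Call Split$(\mathcal G,\alpha_{\mathcal G})$ on each new group with $\alpha_{\mathcal G}<1$, until no further split occurs.
3. In each final group with $\alpha_{\mathcal G}<1$, estimate the average reward $\sum_kp_kR_k$. Run a single-task RL algorithm for the estimated reward, as specified in Section S.1.3. Give its output to all users in the group. The other groups receive an arbitrary policy.

## 4 Theory

### 4.1 Upper Bounds

We first state the guarantee for the splitting procedure.

**Theorem 1.** Suppose that Assumption 1 holds and that $\underline d^\pi\le d^\pi$ for all $\pi$. Let $\mathcal G$ be a union of types, and let $\varepsilon/(64KH)\le\alpha<1$. With probability at least $1-\delta/(6K)$, Algorithm 1 has the following properties.

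(a) It does not separate two users of the same type.

(b) It splits $\mathcal G$ if $\operatorname{dis}(\mathcal G)>\alpha$.

(c) Its load is $\widetilde O\big(K^9H(1+SA/|\mathcal G|)/\alpha^2\big)$.

Theorem 1 does not promise to recover the types. Types that are close or rare may stay together, which is why no separation or balance condition is needed.

**Theorem 2.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 has $\operatorname{Loss}\le\varepsilon$ and load

$$
\widetilde O\left(\frac{K^{12}H^3}{\varepsilon^2}\Big(1+\frac{SA}{N}\Big)+\frac{H^3E}{N\varepsilon}\right).
$$

If $P$ is known, the last term is absent.

For fixed $K$, the term $H^3SA/(N\varepsilon^2)$ matches the single-task lower bound of Domingues et al. (2021), divided among the $N$ users. A load of order $1/\varepsilon^2$ is also necessary, since each user may have to distinguish two Bernoulli arms whose means differ by order $\varepsilon$.

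A contextual bandit with $S$ contexts is an MDP with $H=2$ whose first transition draws the context. In that case $E\le SA$.

**Corollary 1.** The bound (1) is achievable for contextual bandits with a common unknown context distribution. It is also achievable for MDPs with common transitions if $P$ is known or if $\varepsilon\le1/S$.

### 4.2 Lower Bound

The next result shows that Theorem 2 needs an additional term when $P$ is unknown.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $A\ge2$, $K=2$ and $H=\lceil\log_AS\rceil+2$, and suppose that

$$
1\le n\le cS,\qquad Nn\le c\,SA\,(S/n)^{1/3}.
$$

Every learner with load at most $n$ has $\mathbb E[\operatorname{Loss}]\ge1/5$ on some instance satisfying Assumption 1.

In the hard instances, one of $SA$ pairs leads to a hidden set of about $b$ states, and the types disagree only on that set. Recognizing the pair through repeated next states takes about $SA\sqrt b$ episodes. Recognizing the set through correlated rewards takes about $S^2A/(bn)$ episodes. We balance these two costs and show that no adaptive strategy does better.

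**Corollary 2.** With $N=SA$ users, expected loss below $1/5$ requires load $\Omega(S^{1/4})$. Hence no learner achieves (1) for all MDPs, even if $1/\varepsilon^2$ is replaced by an arbitrary function of $\varepsilon$.

Corollary 2 also applies to the larger models in which the rewards have low rank or the transitions depend on the type.

## 5 Discussion

The additive sample complexity of bandits with latent user types does not extend to all MDPs. Under common transitions it does extend to leading order in $1/\varepsilon$, and the additional cost comes only from not knowing the transitions.

We have not determined the exact size of that cost. For two types, constant accuracy, logarithmic horizon and polylogarithmic load, the required number of users lies between $S^{4/3}A$ and $S^2A$, up to logarithmic factors. The factor $K^{12}$ is unlikely to be tight. Our upper bound also does not cover type-dependent transitions, because a bundle's signature could then differ from the one predicted by its atoms. Finally, Algorithm 1 searches over exponentially many atoms and bundles. Whether a polynomial-time method can match its sample complexity remains open.

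---

# Supplementary Material

## S.1 Proofs of Theoretical Results

Each concentration event in Sections S.1.1–S.1.3 fails with conditional probability at most $e^{-c\Lambda}$. The number of these events is polynomial in $KHSAN\Lambda/\varepsilon$. A sufficiently large constant in the definition of $\Lambda$ therefore gives the stated probabilities.

### S.1.1 Proof of Lemma 1

Let $n(x)$ count the visits to $x$, let $\mathcal V(x)$ be its set of observed next states, and let $\hat P$ be the empirical kernel. Call a transition *known* once it has been observed $n_1=CH^2\Lambda$ times. The following statements hold at all times with high probability.

- A known transition has $e^{-1/H}\le\hat P(s'\mid x)/P(s'\mid x)\le e^{1/H}$.
- An unknown transition has $P(s'\mid x)\le2n_1/n(x)$.
- If $n(x)\ge1$, then $P(\mathcal V(x)^c\mid x)\le|\mathcal V(x)|\Lambda/n(x)$.

The first two are multiplicative Chernoff bounds. For the third, fix a nonempty set $\mathcal V$ with $P(\mathcal V^c\mid x)>|\mathcal V|\Lambda/n$. It contains the first $n$ samples with probability at most $e^{-|\mathcal V|\Lambda}$, and there are at most $S^j$ sets of size $j$.

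The total probability of the unknown transitions from $x$ is therefore at most

$$
b(x)=\min\{1,\,3n_1|\mathcal V(x)|/n(x)\}.
$$

Here $b=1$ at unvisited pairs before step $H$, and $b=0$ at step $H$.

Set $\underline P=e^{-1/H}\hat P$ on known transitions and $\underline P=0$ elsewhere. Let $\underline d^\pi$ be the visitation function of this sub-probability kernel. Then $\underline d^\pi\le d^\pi$. The probability of reaching $x$ through known transitions alone is at most $e^2\underline d^\pi(x)$. Considering the first unknown transition of an episode, we see that the left side of (2) is at most $e^2U(\pi)$, where

$$
U(\pi)=\sum_x\underline d^\pi(x)b(x).
$$

In each episode, play a maximizer of $U$. Stop when $\max_\pi U(\pi)\le\varepsilon'/8$, at which point (2) holds.

Let $\Xi_j\in[0,H]$ be the sum of $b$ along episode $j$. Before stopping, its conditional mean exceeds $\varepsilon'/8$. Summing harmonic series gives $\sum_{j\le T}\Xi_j\le Cn_1E\log(2T)$. The martingale Chernoff bound then yields

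$$
T\varepsilon'/8\le2\sum_{j\le T}\Xi_j+2H\Lambda.
$$

Hence $T=\widetilde O(H^2E/\varepsilon')$. $\square$

### S.1.2 Proof of Theorem 1

**Step 1: Atoms and bundles.** By the Chernoff bound, every calibration has relative error at most $\kappa/2$. Each pair is then visited and retained with probability in $(1\pm\kappa)\tau$ per episode.

For an atom $w$, let $\beta_w(k)$ be the average over $x\in F$ of the probability that a reward of type $k$ at $x$ equals $\phi(x)$. Given type $k$, the count $C_w$ is Poisson with mean in $(1\pm\kappa)\omega\beta_w(k)$. Thus $\Pr(C_w\ge1\mid k)\le\min(1,2\omega)$, and $\mathbb E[Y_w^2\mid k]\le1$. Counts on disjoint sets are independent given the user, by Poisson splitting. Hence atoms and bundles have variance at most one.

Let $f_\theta(\mu)=\Pr(\operatorname{Poisson}(\mu)\ge\theta)$. Note that

$$
\omega\le(1+\omega)\min(1,2\omega)\le3\omega.\tag{7}
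$$

By Lemma 2(a) and (7), under any calibrated sampler,

$$
\left|\mathbb E[Y_w\mid k]-\frac{f_\theta(\omega\beta_w(k))}{\sqrt{\min(1,2\omega)}}\right|\le C\kappa\sqrt\omega=\frac{Cc_0\eta}{\sqrt W}\le\frac{\eta}{4\sqrt W}.\tag{8}
$$

During growth, $\ell\le2W\lambda/\eta^2$. The actual signature $z$ of a bundle therefore satisfies

$$
\|z-v_{\mathbf b}\|\le\frac{\eta\sqrt\ell}{2\sqrt W}\le\sqrt\lambda.\tag{9}
$$

**Step 2: Screening and surveys.** By Lemma 3, screening needs $O(K^2\Lambda/\zeta^2)$ sessions per user. The estimates for two users of one type differ by at most $\zeta/(2K)$, which proves (a).

If the type means of a probe have range greater than $\zeta$, two consecutive means differ by more than $\zeta/K$, and screening splits the group. Every stored probe consequently has range at most $\zeta$. In particular,

$$
\|z_i\|\le\zeta\le1.\tag{10}
$$

Given the two users, the two factors in (4) are independent. Each has second moment at most four, whether it comes from an atom or a stored probe. Thus (4) has variance at most four. So does the weighted sum used for a bundle, because different blocks use independent trials.

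There are at most $e^{t\Lambda}$ atoms per block and at most $e^{2\ell t\Lambda}$ bundles. Apply Lemma 3 with confidence parameter $3\ell t\Lambda$. It shows that all the inner products estimated in a survey have error at most $\lambda/(10\bar r)$. Hence every estimated Gram matrix has operator-norm error at most $\lambda/10$, and $\|\hat g_{\mathbf b}-\mathbf Z^\top v_{\mathbf b}\|\le\lambda/10$.

We also use the following consequence of the Chernoff bound:

> (∗) If a set of at least $\max(\gamma u,\ell)$ blocks is determined before a survey, then at least $\ell$ of them are selected.

We apply (∗) to one set per survey.

**Step 3: Few probes are stored.** The ridge regression identity gives

$$
\min_y\big\{\|v_w+\mathbf Zy\|^2+\lambda_0(1+\|y\|^2)\big\}=\lambda_0\big\{1+v_w^\top(\Sigma+\lambda_0I)^{-1}v_w\big\}.
$$

By Step 2, the left side of (5) is within a factor $1\pm0.1$ of this value. Therefore

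$$
v_w^\top(\Sigma+\lambda_0I)^{-1}v_w\ \begin{cases}\ge1&\text{if (5) holds},\\ \le5/2&\text{if (5) fails}.\end{cases}\tag{11}
$$

For growth, define $\Phi=(G+\lambda I)^{-1}\mathbf Z^\top$. Then

$$
\Phi^\top\Phi=\Sigma(\Sigma+\lambda I)^{-2}\preceq(\Sigma+\lambda_0I)^{-1},\qquad \|\Phi\|^2\le\frac1{4\lambda}.\tag{12}
$$

Put $y=\Phi v_{\mathbf b}$ and $\hat y=(\hat G+\lambda I)^{-1}\hat g_{\mathbf b}$. The identity

$$
(\hat G+\lambda I)(\hat y-y)=\hat g_{\mathbf b}-\mathbf Z^\top v_{\mathbf b}-(\hat G-G)y
$$

implies $\|\hat y-y\|\le(1+\|y\|)/9$. It follows that

$$
\|\Phi v_{\mathbf b}\|\ge4\ \Longrightarrow\ \text{(6) holds}\ \Longrightarrow\ \|\Phi v_{\mathbf b}\|\ge5/2.\tag{13}
$$

By (9) and (12), the actual signature $z$ of an accepted bundle has $\|\Phi z\|\ge2$.

Thus every newly stored signature satisfies $z^\top(\Sigma+\lambda_0I)^{-1}z\ge1$, and it at least doubles $\det(I+\Sigma/\lambda_0)$. After $r$ additions, (10) gives $2^r\le(1+r/\lambda_0)^K$. This inequality fails at $r=K\Lambda$. The list therefore never reaches length $\bar r$.

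**Step 4: A scale with many informative atoms.** Suppose that $\operatorname{dis}(\mathcal G)>\alpha$, as witnessed by $(k,h,\pi)$. Discard the pairs with $\underline d^\pi(x)<\alpha/(4SA)$ or $|R_k(x)-R_{k_0}(x)|<\alpha/4$. They contribute at most $\alpha/2$.

Classify the remaining pairs by the dyadic ranges

$$
\underline d^\pi(x)\in[2\tau,4\tau),\qquad |R_k(x)-R_{k_0}(x)|\in[\Delta,2\Delta).
$$

Let $L_0=O(\log(2SA/\alpha))$ bound the number of dyadic values of each parameter. Choose the class with the largest contribution. Round its size down to a power of two $m$, and round $p_k$ down to a power of two $q$. This gives a $\tau$-reachable set $B$ of $m$ pairs with

$$
qm\tau\Delta\ge\alpha/(64L_0^2).
$$

Fewer than $\lceil m/2\rceil$ pairs of $B$ lie outside the blocks, since otherwise the greedy construction would have continued. Classify the blocks dyadically by the number of pairs of $B$ that they contain. We obtain powers of two $t,u$ with $m/(8L_0)\le tu\le m$ such that $u$ blocks each contain at least $t$ pairs of $B$. Since $\Lambda\ge8L_0$, these parameters satisfy (3).

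In each of these blocks, form an atom $w$ from $t$ pairs of $B$, with

$$
\phi(x)=\mathbf 1\{R_k(x)>R_{k_0}(x)\},\qquad \theta=\lfloor\omega\beta_w(k_0)\rfloor+1.
$$

Then $\beta_w(k)-\beta_w(k_0)\ge\Delta$. Since $\sqrt\omega\,\Delta=u^{-1/2}\le1$, Lemma 2(b) gives

$$
f_\theta(\omega\beta_w(k))-f_\theta(\omega\beta_w(k_0))\ge c\,\omega\Delta/\sqrt{1+\omega}.
$$

By (7) and (8), the means of $Y_w$ for the types $k$ and $k_0$ differ by at least $c/\sqrt u$. Both types have frequency at least $q$. Hence $\|v_w\|^2\ge(q/2)c^2/u\ge\eta^2$ when $c_0$ is small enough.

Call these $u$ atoms *good*, and denote their signatures by $v_1,\dots,v_u$. Their pairs all lie in $B$. Any $\ell$ of them, with any signs, therefore form a bundle.

**Step 5: Seeding.** Suppose, for a contradiction, that this scale finishes without a split. Let $e_j=v_j/\|v_j\|$, and define

$$
Q=\frac1u\sum_{j=1}^ue_je_j^\top,\qquad \Psi(\lambda)=\operatorname{tr}\big\{Q\,\Sigma(\Sigma+\lambda I)^{-1}\big\}.
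$$

The quantity $\Psi(\lambda)$ measures how well the stored probes capture the good directions at strength $\lambda$. Storing a probe cannot decrease it, because $\Sigma(\Sigma+\lambda I)^{-1}=I-\lambda(\Sigma+\lambda I)^{-1}$.

Let $Q^+$ be the pseudoinverse of $Q$. The average of $e_j^\top Q^+e_j$ equals $\operatorname{rank}Q\le K$. At least half of the good atoms thus satisfy $e_j^\top Q^+e_j\le2K$, which implies $e_je_j^\top\preceq2KQ$. By (∗), the last seeding survey includes one such atom.

This atom fails (5). By (11),

$$
\lambda_0\,e_j^\top(\Sigma+\lambda_0I)^{-1}e_j\le\frac{5\lambda_0}{2\eta^2}=\frac12.
$$

At the end of seeding, we therefore have

$$
\Psi(\lambda_0)\ge\frac1{2K}\,e_j^\top\Sigma(\Sigma+\lambda_0I)^{-1}e_j\ge\frac1{4K}.\tag{14}
$$

**Step 6: Growth.** Consider the last survey at a growth level $\lambda$, and put $\psi_j=\lambda\|\Phi e_j\|^2\le1/4$. We claim that fewer than $\gamma u$ good atoms have $\psi_j\ge\gamma$.

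Otherwise, by (∗), the survey includes $\ell$ of them. Each satisfies $\|\Phi v_j\|\ge\eta\sqrt{\gamma/\lambda}$, and these vectors span at most $K$ dimensions. Lemma 4 gives signs for which the resulting bundle has

$$
\|\Phi v_{\mathbf b}\|\ge\eta\sqrt{\frac{\ell\gamma}{2K\lambda}}\ge\sqrt{\frac{W\gamma}{2K}}=4.
$$

By (13), this bundle satisfies (6). The survey would then not be the last at its level, which proves the claim.

When the algorithm leaves level $\lambda$, it follows that

$$
\Psi(\lambda)-\Psi(2\lambda)=\operatorname{tr}\big\{Q\,\lambda\Sigma(\Sigma+\lambda I)^{-1}(\Sigma+2\lambda I)^{-1}\big\}\le\frac1u\sum_j\psi_j\le2\gamma.
$$

Let $\lambda_*$ be the first level with $\lceil W\lambda_*/\eta^2\rceil>\gamma u$. At most $\Lambda$ levels precede it. By (14), the final list satisfies

$$
\Psi(\lambda_*)\ge\frac1{4K}-2\gamma\Lambda=\frac1{8K}.
$$

On the other hand, $\lambda_*>\gamma u\eta^2/(2W)$, so (10) gives

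$$
\Psi(\lambda_*)\le\frac{\|\Sigma\|}{\lambda_*}\le\frac{\bar r\zeta^2}{\lambda_*}<\frac1{8K}.
$$

This contradiction proves (b).

**Step 7: The load.** At every scale, (3) implies

$$
Jtu\le2SA,\qquad 1\le n_0\le\frac{n_0}{q^2}=\frac{\tau tu}{(q\Delta\tau tu)^2}\le\frac{\Lambda^6}{\alpha^2}.
$$

With high probability, every session has $O(\Lambda n_0)$ episodes and every survey selects $\widetilde O(J\ell/(\gamma u))$ blocks. In both seeding and growth, $\ell/\lambda=O(Wu/q)$. The total number of episodes in a survey is therefore

$$
\widetilde O\left(\frac{J\ell}{\gamma u}\cdot\frac{\bar r^2\ell t}{\lambda^2}\cdot\bar rn_0\right)=\widetilde O\left(\frac{\bar r^3W^2}{\gamma}\cdot Jtu\cdot\frac{n_0}{q^2}\right)=\widetilde O\left(\frac{K^8SA}{\alpha^2}\right).
$$

There are $\widetilde O(K)$ surveys per scale. Users are drawn uniformly, and each draw costs $\widetilde O(Kn_0)$ episodes. By the Chernoff bound, the surveys impose load $\widetilde O\big(K^9(1+SA/|\mathcal G|)/\alpha^2\big)$.

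Screening imposes load $\widetilde O(\bar rK^2n_0/\zeta^2)=\widetilde O(K^8/\alpha^2)$. Calibration takes $\widetilde O((J+\bar r)/(\tau\kappa^2))=\widetilde O(K^3SA/\alpha^2)$ episodes, which we assign to users in rotation. Summing over the $\widetilde O(H)$ scales proves (c). $\square$

### S.1.3 Proof of Theorem 2

No type is cut, so there are at most $2K-1$ calls to Split, and each user takes part in at most $K$ of them. Every final group satisfies $\operatorname{dis}(\mathcal G)\le\alpha_{\mathcal G}$. Fix a final group containing $K_{\mathcal G}$ types, and write $\alpha=\alpha_{\mathcal G}$. Suppose first that $\alpha<1$.

**Step 1: One policy serves the group.** By (2), every policy satisfies

$$
|V_k(\pi)-V_{k_0}(\pi)|\le8H\alpha/p_k+H\varepsilon'.
$$

An optimal policy for $k_0$ thus has average suboptimality at most $16HK_{\mathcal G}\alpha+2H\varepsilon'$ in the group. The same bound holds for a policy that is optimal for $\bar R=\sum_kp_kR_k$, since that policy maximizes the average value.

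**Step 2: Learning that policy.** We use an optimal design as in Kiefer and Wolfowitz (1960). Choose a mixture $\nu$ of policies that maximizes $\sum_x\log\underline d^\nu(x)$. The sum is over the pairs with $\max_\pi\underline d^\pi(x)>0$. First-order optimality gives

$$
\sum_x\frac{\underline d^\pi(x)}{\underline d^\nu(x)}\le HSA\qquad\text{for every }\pi.
$$

Run $\nu$ for $T=\lceil C\Lambda SA/\alpha^2\rceil$ episodes, each with an independent uniform user of $\mathcal G$. The trajectory is independent of the user, so the rewards observed at $x$ have mean $\bar R(x)$. Let $\hat R(x)$ be their empirical mean, set to zero at unvisited pairs. The Chernoff and Hoeffding bounds give

$$
|\hat R(x)-\bar R(x)|\le C\sqrt{\Lambda/(T\underline d^\nu(x))}.
$$

By the Cauchy–Schwarz inequality,

$$
\sum_x\underline d^\pi(x)|\hat R(x)-\bar R(x)|\le CH\sqrt{\Lambda SA/T}\le H\alpha.
$$

By (2), the values of any policy under $\hat R$ and $\bar R$ differ by at most $8H\alpha+H\varepsilon'$.

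Apply Lemma 5 with the known reward $\hat R$ and accuracy $H\alpha$. This takes $\widetilde O(HSA/\alpha^2)$ episodes, which we assign in rotation. The output has average suboptimality at most

$$
33HK_{\mathcal G}\alpha_{\mathcal G}+4H\varepsilon'
$$

in the group. If $\alpha_{\mathcal G}\ge1$, this bound holds for any policy.

**Step 3: Summing over groups.** Weight these bounds by $|\mathcal G|/N$ and use $\sum_{\mathcal G}K_{\mathcal G}\le K$. This gives $\operatorname{Loss}\le33\varepsilon/64+\varepsilon/4\le\varepsilon$. For the load, observe that

$$
\frac{1+SA/|\mathcal G|}{\alpha_{\mathcal G}^2}\le\frac{(64KH)^2}{\varepsilon^2}\Big(1+\frac{SA}N\Big).
$$

Theorem 1(c), applied at most $K$ times per user, gives the first term in Theorem 2. That term also covers Step 2. Lemma 1 gives the second term. $\square$

### S.1.4 Proof of Theorem 3

Set

$$
T=Nn,\qquad b=\lfloor(S/n)^{2/3}\rfloor,\qquad L=\lfloor\sqrt b/10\rfloor,\qquad \rho=\frac{Nn^2b}{S^2A}.
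$$

For small enough $c$, the hypotheses give

$$
L\ge1,\qquad \frac{T}{SA}\le\frac L{100},\qquad \rho\le\frac1{1000},\qquad \frac bS\le\frac1{100}.
$$

We condition on the learner's random seed. By adding episodes that the learner ignores, we may assume that it runs exactly $n$ episodes with each user.

**Step 1: A random instance.** The first $H-2$ transitions form a deterministic tree that lets the learner select any of $S$ states at step $H-1$. Call the $SA$ pairs at that step *gates*. Rewards are zero before step $H$.

Draw the following independently and uniformly:

- a gate $g^*$ and states $z_1,\dots,z_b\in[S]$;
- an action $a^*(y)$ and a label $\xi(y)\in\{1,2\}$ for each final state $y$;
- a type $k(i)\in\{1,2\}$ for each user.

Let $B=\{z_1,\dots,z_b\}$. The gate $g^*$ leads to $z_I$, with $I$ uniform on $[b]$. Every other gate leads to a uniform state in $[S]$. At a final state $y\in B$, the action $a^*(y)$ gives user $i$ the reward $\mathbf 1\{k(i)=\xi(y)\}$. All other final rewards are fair coins.

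Consider the policy that chooses $g^*$ and plays $a^*(y)$ exactly when $\xi(y)=k(i)$. It has expected value $3/4$. The expected optimal value is therefore at least $3/4$.

**Step 2: Comparison with a null experiment.** Let the *modified experiment* be the one in which the $j$th use of $g^*$ returns $z_j$, for $j\le L$. In the original experiment, the first $L$ indices $I$ are distinct except with probability $L^2/(2b)\le1/200$. When they are distinct, we can relabel the $z_j$. The joint laws of the transcript and $g^*$ in the two experiments are thus within total variation distance $1/200$.

In the *null experiment*, every gate leads to a uniform state and every final reward is a fair coin. Independently of the run, draw $g^*$, $a^*$ and uniform states $z'_1,\dots,z'_b$. For $j\le L$, define $z_j$ as the state reached at the $j$th use of $g^*$, if that use occurs. In all other cases put $z_j=z'_j$. Define $B$ as before, and let $B'=\{z'_1,\dots,z'_b\}$.

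A *slot* $e\in[N]\times[n]$ specifies a user and one of that user's episodes. Write $g_e$, $y_e$ and $a_e$ for its gate, final state and final action. Form a bipartite multigraph on users and states, with an edge for each slot satisfying $y_e\in B$ and $a_e=a^*(y_e)$. Let $\mathcal E$ be the event that $g^*$ is used at most $L$ times and this multigraph is a forest. Two parallel edges count as a cycle.

On a fixed forest, the edge variables $\mathbf 1\{k(i)=\xi(y)\}$ are independent fair coins. Consider a possible value of the transcript and $z$ that lies in $\mathcal E$ and uses $g^*$ exactly $j$ times. Given $g^*$ and $a^*$, its probability is $2^{-T}S^{-(T+b-j)}$ in both the modified and the null experiment. These two experiments therefore agree on $\mathcal E$.

It remains to bound the null probability of $\mathcal E^c$. In the null experiment, $g^*$ is independent of the run. Markov's inequality bounds the probability of more than $L$ uses by $T/(SAL)\le1/100$.

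**Step 3: Counting cycles.** In the null experiment, generate all the states $y_e$ and all the coins in advance. Call the first $L$ slots that use $g^*$ *marked*. Every state in $B\setminus B'$ is the state of a marked slot.

A *link* is an ordered pair of distinct slots of one user. There are at most $Nn^2$ links. Given the run, any $j$ specified distinct states all lie in $B'$ with probability at most $(b/S)^j$. Independently, specified actions at $j$ distinct states all agree with $a^*$ with probability $A^{-j}$. We distinguish three kinds of cycles.

*(i) All states lie in $B'$.* A cycle with $\ell$ states is described by $\ell$ links with distinct slots. The required state equalities have probability $S^{-\ell}$. The expected number of these cycles is at most

$$
(Nn^2)^\ell S^{-\ell}\big(b/(SA)\big)^\ell=\rho^\ell.
$$

*(ii) Exactly one state lies outside $B'$.* Start the cycle at that state. It equals $y_f$ for a slot $f$ with $g_f=g^*$. Either $f$ is one of the two cycle edges at that state, or it is another slot, whose state matches with probability $1/S$. The probability of such a cycle with $\ell$ states is at most

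$$
\Big(2+\frac TS\Big)\frac1{SA}\cdot\frac Sb\,\rho^\ell\le\frac{1+L}{b}\rho^\ell\le\rho^\ell.
$$

*(iii) At least two states lie outside $B'$.* Assign to each such state its earliest marked slot, and let $f$ be the last of these slots to be played. Follow the cycle from $y_f$ in each direction until the next state outside $B'$. The two arcs have no edge in common, so one of them avoids the slot $f$.

We obtain a path of $\ell\ge1$ links that avoids $f$ and joins $y_e$ to $y_f$, where $e$ is a marked slot played before $f$. It has $\ell+1$ distinct states, and its $\ell-1$ interior states lie in $B'$. Given the run, the requirements on $g^*$, $a^*$ and $B'$ have probability at most

$$
\frac1{SA}\,A^{-\ell-1}(b/S)^{\ell-1}.
$$

Let $\chi_{ef}$ indicate that $e$ is played before $f$, that $g_e=g_f$, and that $f$ is among the first $L$ uses of that gate. This indicator does not depend on $y_f$, because the gate is chosen before the state is revealed. The equality involving $y_f$ therefore contributes a factor $1/S$. Moreover, $\sum_f\chi_{ef}\le L$ for every $e$.

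The slot $e$ is either the first edge of the path or lies outside the path. Summing the probabilities of the remaining equalities over $e$ and the links gives at most $(1+T/S)(Nn^2)^\ell S^{-(\ell-1)}$. Multiplying these factors, the probability that such a path exists is at most

$$
\frac{L(1+T/S)}{A^2b}\rho^\ell\le\frac{L^2}{b}\rho^\ell\le\rho^\ell.
$$

Summing the three cases over $\ell$ gives

$$
\Pr(\mathcal E^c)\le\frac1{100}+\frac{3\rho}{1-\rho}\le0.014.
$$

**Step 4: The loss.** By Steps 2 and 3, the joint laws of the transcript and $g^*$ in the original and null experiments are within total variation distance $0.02$.

Let $p(g)$ be the probability that the output policy of a uniform user chooses gate $g$. It is a function of the transcript. In the null experiment, $\mathbb E\,p(g^*)=1/(SA)\le0.01$. Hence $\mathbb E\,p(g^*)\le0.03$ in the original experiment.

Any gate other than $g^*$ has value at most $1/2+b/(2S)$. The expected average value of the output policies is therefore at most

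$$
\frac12+\frac{b}{2S}+\frac12\,\mathbb E\,p(g^*)\le0.52.
$$

The expected loss is at least $0.75-0.52>1/5$. Averaging over the learner's seed shows that some fixed instance has expected loss at least $1/5$. $\square$

## S.2 Auxiliary Results and Proofs

**Lemma 2.** Let $f_\theta(\mu)=\Pr(\operatorname{Poisson}(\mu)\ge\theta)$ for an integer $\theta\ge1$.

(a) We have $0\le f_\theta'(\mu)\le C/\sqrt{1+\mu}$.

(b) If $\theta=\lfloor\mu_0\rfloor+1$ and $s\ge0$, then $f_\theta(\mu_0+s)-f_\theta(\mu_0)\ge c\min\{1,s/\sqrt{1+\mu_0}\}$.

*Proof.* With $j=\theta-1$, we have $f'_\theta(\mu)=e^{-\mu}\mu^j/j!$. Stirling's formula bounds the largest Poisson probability by $C/\sqrt{1+\mu}$, which proves (a).

For (b), it suffices to show that $f'_\theta(\mu)\ge c/\sqrt{1+\mu_0}$ on $[\mu_0,\mu_0+\sqrt{1+\mu_0}]$. If $j=0$, the derivative is at least $e^{-3}$ on this interval. If $j\ge1$, then $0\le\mu-j\le3\sqrt j$. The inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives

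$$
f'_\theta(\mu)\ge f'_\theta(j)\,e^{-(\mu-j)^2/(2j)}\ge c/\sqrt j.\qquad\square
$$

**Lemma 3** (Median of means; see Lugosi and Mendelson, 2019). Let $L\ge1$. Given $M\ge CL$ independent copies of a random variable with variance at most $\sigma^2$, the median-of-means estimator has error at most $C\sigma\sqrt{L/M}$ with probability at least $1-e^{-L}$.

**Lemma 4.** For vectors $x_1,\dots,x_\ell$ spanning at most $K$ dimensions, there are signs $s_j$ such that $\|\sum_js_jx_j\|\ge(2K)^{-1/2}\sum_j\|x_j\|$.

*Proof.* Let $g$ be a standard Gaussian vector in their span. Then

$$
\sqrt{2/\pi}\sum_j\|x_j\|=\mathbb E\sum_j|\langle g,x_j\rangle|\le\mathbb E\|g\|\cdot\max_s\Big\|\sum_js_jx_j\Big\|.
$$

The claim follows from $\mathbb E\|g\|\le\sqrt K$. $\square$

**Lemma 5** (Zhang et al., 2024). Consider an episodic MDP with step-dependent transitions and rewards in $[0,1]$. For every $\varepsilon_0\in(0,H]$, there is an algorithm that uses $H^3SA\,\varepsilon_0^{-2}\operatorname{polylog}(HSA/(\varepsilon_0\delta_0))$ episodes and returns an $\varepsilon_0$-optimal mixture of policies with probability at least $1-\delta_0$.
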